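# Lagrange multipliers positive on prescribed sets of directions for Pareto minimizers in Asplund spaces, and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Pareto minimal points in Asplund spaces, Bao and Tammer obtained one multiplier for each direction of the ordering cone that satisfies a conic hull condition. In this paper, a necessary and sufficient condition is given for a single multiplier, associated with the limiting normal cone to the closed upper set, to be positive on a prescribed set of directions. The condition can be tested direction by direction if that set is separable, or is a countable union of weakly closed sets in a weakly compactly generated subspace. Consequently, Borwein proper minimal points of nonconvex sets have strictly positive multipliers for every separable ordering cone in an Asplund space and for every closed ordering cone with a base in a reflexive space. Lagrange rules for constrained problems with Lipschitz-like data are derived, and applications in mathematical finance and approximation theory are indicated.

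## 1 Introduction

Let $Z$ be a real Banach space ordered by a pointed convex cone $\Theta\ne\{0\}$. A point $\bar z\in\Xi\subset Z$ is *Pareto minimal* if $\Xi\cap(\bar z-\Theta)=\{\bar z\}$. Multipliers for such points are sought in the dual cone $\Theta^*$, and preferably in its strictly positive part
$$\Theta^\#:=\{z^*\in Z^*\mid \langle z^*,e\rangle>0\ \text{ for all } e\in\Theta\setminus\{0\}\},$$
whose elements neglect none of the criteria. The set $\Theta^\#$ is nonempty exactly when $\Theta$ has a base. If $\operatorname{int}\Theta=\emptyset$, as for the positive cone of $\ell^p$ with $1<p<\infty$, even a nonzero multiplier may fail to exist.

Two approaches to this difficulty are well developed. The variational one produces a nonzero multiplier under normal compactness assumptions [2, 21]; see [1] for the stronger notion of super minimality. The scalarization approach enlarges $\Theta$ to a *dilating cone*, that is, a convex cone $Q$ with
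$$\Theta\setminus\{0\}\subset\operatorname{int}Q,\qquad \Xi\cap(\bar z-Q)=\{\bar z\}.\tag{1.1}$$
We refer to Durea and Dutta [8], and to Ha [13] for a unified treatment of proper minimality through open cones. More recent nonconvex scalarizations rest on a strict separation property of two cones [11], or on compactness of the set of directions to be separated [10].

Bao and Tammer [3, Theorem 3.1] enlarged just one ray of $\Theta$. Suppose that $Z$ is Asplund and that $\Xi+\Theta$ is locally closed around the Pareto minimal point $\bar z$. They proved that every $e\in\Theta$ with
$$-e\notin\operatorname{cl}\operatorname{cone}(\Xi+\Theta-\bar z)\tag{1.2}$$
admits a functional $z^*$ such that
$$z^*\in\Theta^*,\qquad -z^*\in N(\bar z;\Xi+\Theta),\qquad\langle z^*,e\rangle=1,\tag{1.3}$$
where $N$ is the limiting normal cone. This multiplier depends on $e$ and may vanish on the other directions.

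Our aim is to determine when one multiplier serves a whole set $E\subset\Theta$. For convex sets this is the subject of the Kreps–Yan theorem [16, 20], which holds for closed cones with a base in weakly Lindelöf Banach spaces; see Jouini, Napp and Schachermayer [15] and Rokhlin [18, Theorem 1]. Its proof sums a series of multipliers. That step is unavailable here, since a sum of limiting normals need not be a limiting normal.

Theorem 3.2 gives a necessary and sufficient condition for every $E$ in every Asplund space. Suppose moreover that $E$ is separable, or is a countable union of weakly closed sets in a weakly compactly generated (WCG) subspace. Then the theorem shows that it suffices to have
$$-e\notin T(\bar z;\Xi+\Theta)\quad\text{for each }e\in E,\tag{1.4}$$
where $T$ is the contingent cone. Condition (1.4) is local, is weaker than (1.2), and requires no uniformity in $e$. For $E=\Theta\setminus\{0\}$ it is proper minimality in the sense of Borwein [5], and we obtain a nonconvex Kreps–Yan theorem.

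The proof first scalarizes finitely many convex sets of directions at once, with bounds that survive a passage to the limit. In the nonseparable case we then construct a projection with separable range that preserves both the directions and the multipliers. This second step yields strictly positive multipliers even at some points where no cone (1.1) exists (Remark 3.5).

Section 2 collects the tools. Section 3 contains the results for sets, three examples, and the Lagrange rules for set-valued and vector-valued problems. Section 4 is devoted to applications.

## 2 Preliminaries

From now on $X$ and $Z$ are Asplund spaces and $X\times Z$ carries the sum norm. The symbol $\mathbb B^*$ denotes the closed dual unit ball, which is weak* sequentially compact. The cone $\Theta$ is not assumed closed unless this is stated.

For $z\in A\subset Z$, the *Fréchet normal cone* $\widehat N(z;A)$ consists of all $z^*$ with $\langle z^*,a-z\rangle\le o(\|a-z\|)$ as $a\to z$ in $A$. If $A$ is locally closed around $z$, the *limiting normal cone* $N(z;A)$ consists of the weak* limits of sequences $z_k^*\in\widehat N(z_k;A)$ with $z_k\to z$ in $A$. The corresponding subdifferentials are denoted by $\widehat\partial$ and $\partial$. We use the following facts from [17, Theorem 2.33, Corollary 1.96 and Theorem 1.97].

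**(F1)** Let a Lipschitz function $\varphi$ attain at $w$ a local minimum over a set $G$ that is locally closed around $w$. For each $\eta>0$ there are points $w''$ and $w'\in G$ within $\eta$ of $w$ such that $0\in\widehat\partial\varphi(w'')+\widehat N(w';G)+\eta\mathbb B^*$.

**(F2)** For locally Lipschitz functions, $\partial(\varphi_1+\varphi_2)(w)\subset\partial\varphi_1(w)+\partial\varphi_2(w)$.

**(F3)** If $G$ is locally closed around $w\in G$, then $\widehat\partial\operatorname{dist}(\cdot,G)(w)=\widehat N(w;G)\cap\mathbb B^*$ and $\partial\operatorname{dist}(\cdot,G)(w)\subset N(w;G)$.

For $z\in A$ and a nonempty set $C\subset\Theta$, define
$$\delta_A(z;C):=\liminf_{t\downarrow0}\ \frac1t\inf_{c\in C}\operatorname{dist}(z-tc,A)\ \le\ \inf_{c\in C}\|c\|,$$
and write $\delta_A(z;e)$ when $C=\{e\}$. By the definition of the contingent cone,
$$\delta_A(z;e)>0\iff -e\notin T(z;A).\tag{2.1}$$

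The first lemma takes the place of the Gerth–Weidner scalarization [12] used in [3]. For $m=1$ it is akin to the multidirectional mean value inequality of Clarke and Ledyaev [6]. What matters below is that its bounds do not depend on $m$.

**Lemma 2.1. (Weighted scalarization).** *Let $A+\Theta\subset A$ and $z\in A$. For $i=1,\dots,m$, let $C_i\subset\Theta$ be nonempty and convex, let $0<\alpha_i<\delta_A(z;C_i)$, and let $p_i>0$ with $\sum_i p_i\le1$. Then there is a sublinear, $1$-Lipschitz function $g:Z\to\mathbb R$ such that:*

(i) *$g(a-z)\ge0$ for all $a\in A$ near $z$;*

(ii) *every $u^*\in\partial g(0)$ belongs to $\Theta^*\cap\mathbb B^*$ and satisfies $\langle u^*,c\rangle\ge p_i\alpha_i$ for all $i$ and all $c\in C_i$.*

**Proof.** Choose $\beta>1$ and $t_0>0$ such that
$$\operatorname{dist}(z-tc/\alpha_i,A)\ge\beta t\qquad(0<t\le t_0,\ c\in C_i,\ i=1,\dots,m).$$
Consider the convex set
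$$D:=\operatorname{conv}\Big(\bigcup_{i=1}^m (p_i\alpha_i)^{-1}C_i\Big)+\Theta .$$
Each $d\in D$ has the form $\sum_i\lambda_i(p_i\alpha_i)^{-1}c_i+\theta$ with $c_i\in C_i$, $\theta\in\Theta$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Some index satisfies $\lambda_i\ge p_i$, and for this index $d\in c_i/\alpha_i+\Theta$. Since $A+\Theta\subset A$, subtracting an element of $\Theta$ from a point does not decrease its distance to $A$. Hence
$$\operatorname{dist}(z-td,A)\ge\beta t\qquad(0<t\le t_0,\ d\in D).\tag{2.2}$$
As $z\in A$, this also gives $\|d\|\ge\beta$ on $D$. Put
$$g(y):=\inf\{\|y+td+\theta\|-t\mid t\ge0,\ d\in D,\ \theta\in\Theta\}.$$
The pairs $(td+\theta,t)$ form a convex cone, and $\|td+\theta\|\ge\beta t$ because $D+\Theta=D$. Therefore $|g(y)|\le\|y\|$ and $g$ is sublinear, hence $1$-Lipschitz. Moreover, $g(-\theta)\le0$ for $\theta\in\Theta$ and $g(-d)\le-1$ for $d\in D$. These inequalities imply (ii).

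Suppose that $a\in A$ and $g(a-z)<0$. Then $\|a-z+td\|<t$ for some $t>0$ and $d\in D$, and (2.2) forces $t>t_0$. Thus $\|a-z\|>\beta t-t>(\beta-1)t_0$, which proves (i). △

A Banach space is WCG if it is the closed linear span of a weakly compact set. Reflexive spaces and separable spaces are WCG. Every WCG Asplund space $Y$ has a *shrinking Markushevich basis*. This is a biorthogonal system $(y_\gamma,y_\gamma^*)_{\gamma\in\Gamma}$ whose two families span norm dense subspaces of $Y$ and $Y^*$, respectively; see [9, Theorem 8.3.3] or [14, Theorem 6.3].

The next lemma is an instance of the classical construction of projections in such spaces, which goes back to Amir and Lindenstrauss; cf. [7, 9]. We prove it in the form we need.

**Lemma 2.2. (Projections with separable range).** *Let $Y$ be a WCG Asplund space. Let $E_n\subset Y$ be bounded and weakly closed, and let $V_k\subset\mathbb B^*\subset Y^*$, for $n,k\in\mathbb N$. Then there is a bounded linear projection $R:Y\to Y$ with separable range such that:*

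(i) *$R(E_n)\subset E_n$ for every $n$;*

(ii) *whenever $u_k^*\in V_k$ and $u_k^*\xrightarrow{w^*}u^*$, there are $v_k^*\in V_k$ with $v_k^*\xrightarrow{w^*}R^*u^*$.*

**Proof.** Fix a shrinking Markushevich basis and use the coordinates $y(\gamma):=\langle y_\gamma^*,y\rangle$ and $y^*(\gamma):=\langle y^*,y_\gamma\rangle$. By the two density properties, every element of $Y$ or $Y^*$ has countable support. For the same reason, a bounded sequence in $Y$ (in $Y^*$) converges weakly (weak*) to a given element if and only if it does so coordinatewise.

Let $\mathcal D$ be the countable family consisting of $\mathbb B^*$ and all the sets $E_n$ and $V_k$. Start with a nonempty countable set $J_0\subset\Gamma$; the case $Y=\{0\}$ is trivial. Given a countable set $J_i$, the space $\mathbb R^{J_i}$ is separable and metrizable. Hence each $D\in\mathcal D$ has a countable subset whose restrictions to $J_i$ are dense among the restrictions of all elements of $D$. Let $J_{i+1}$ be the union of $J_i$ and the supports of all the selected elements.

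Write $J:=\bigcup_iJ_i$ as the union of an increasing sequence of finite sets $I_k$. By construction, we have the following property:

$(*)$ For $D\in\mathcal D$, $d\in D$ and $k\in\mathbb N$, some $d'\in D$ is supported in $J$ and satisfies $|d'(\gamma)-d(\gamma)|<1/k$ for all $\gamma\in I_k$.

On finite linear combinations, set $R(\sum a_\gamma y_\gamma):=\sum_{\gamma\in J}a_\gamma y_\gamma$. Given $y^*\in\mathbb B^*$, property $(*)$ and weak* compactness provide $\tilde y^*\in\mathbb B^*$ with coordinates $\mathbf 1_J(\gamma)y^*(\gamma)$. Then $\langle y^*,Ry\rangle=\langle\tilde y^*,y\rangle\le\|y\|$. Hence $R$ extends to a projection on $Y$ of norm at most one with separable range. Both $R$ and $R^*$ multiply coordinates by $\mathbf 1_J$.

For $e\in E_n$, property $(*)$ gives a sequence in $E_n$ that converges coordinatewise, hence weakly, to $Re$. This proves (i). For (ii), apply $(*)$ with the index $k$ to $u_k^*\in V_k$. The resulting elements $v_k^*\in V_k$ converge coordinatewise to $R^*u^*$. △

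We call a set $E\subset Z$ **tame** if it is norm separable, or if it is a countable union of weakly closed sets and lies in a closed WCG subspace of $Z$. The set $\Theta\setminus\{0\}$ is tame under the following assumption.

**(H)** Either $\Theta$ is separable, or $\Theta$ is closed, has a base, and lies in a closed WCG subspace of $Z$.

Indeed, in the second case we pick $f^*\in\Theta^\#$ and write $\Theta\setminus\{0\}$ as the union of the closed convex sets $\{e\in\Theta\mid\langle f^*,e\rangle\ge1/n\}$. Assumption (H) covers all ordering cones in separable spaces, all closed cones with a base in reflexive spaces, and all cones with a weakly compact base.

## 3 Main Results

To treat sets and constrained problems together, consider a set $G\subset X\times Z$ that is locally closed around $\bar w=(\bar x,\bar z)\in G$. For $w=(x,z)\in G$ and $\rho>0$, put
$$A_\rho(w):=\{z'\mid (x',z')\in G,\ \|(x',z')-w\|\le\rho\}+\Theta,\qquad \kappa(w;C):=\sup_{\rho>0}\delta_{A_\rho(w)}(z;C).$$
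The quantity under the supremum does not decrease as $\rho\downarrow0$.

Let $S_k$ be the set of all $u^*\in\Theta^*\cap\mathbb B^*$ for which some $w\in G$ satisfies
$$\|w-\bar w\|<1/k\quad\text{and}\quad\operatorname{dist}\big((0,-u^*),\widehat N(w;G)\big)<1/k.$$
Let $\Lambda$ be the set of weak* limits of sequences $u_k^*\in S_k$. Since the sets $S_k$ decrease, every sequence $u_k^*\in S_k$ has a subsequence converging weak* to an element of $\Lambda$. By the definition of limiting normals,
$$z^*\in\Lambda\quad\Longrightarrow\quad z^*\in\Theta^*\cap\mathbb B^*\ \text{ and }\ (0,-z^*)\in N(\bar w;G).\tag{3.1}$$

**Proposition 3.1. (Simultaneous multipliers).** *Let $w_k\to\bar w$ in $G$.*

(i) *Let $C_n\subset\Theta$, $n\in\mathbb N$, be nonempty convex sets with $\alpha_n:=\liminf_k\kappa(w_k;C_n)>0$. Let $p_n>0$ with $\sum_np_n\le1$. Then some $z^*\in\Lambda$ satisfies*
$$\langle z^*,c\rangle\ge p_n\alpha_n\quad\text{for all }n\in\mathbb N\text{ and }c\in C_n.$$

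(ii) *Let $E\subset\Theta$ be nonempty and tame, with $\liminf_k\kappa(w_k;e)>0$ for every $e\in E$. Then some $z^*\in\Lambda$ satisfies $\langle z^*,e\rangle>0$ for all $e\in E$.*

**Proof.** (i) Fix $m\in\mathbb N$. Choose $k$ so large that $w_k=(x_k,z_k)$ lies within $1/(2m)$ of $\bar w$, that $G$ is locally closed around $w_k$, and that $\kappa(w_k;C_n)>\frac m{m+1}\alpha_n$ for $n\le m$. For small $\rho$, Lemma 2.1 applies to $A_\rho(w_k)$ at $z_k$, with the sets $C_1,\dots,C_m$ and the numbers $\frac m{m+1}\alpha_n$. With the resulting function $g$, the point $w_k$ is a local minimizer of $(x,z)\mapsto g(z-z_k)$ over $G$.

Since $g$ is sublinear, $\widehat\partial g(y)\subset\partial g(0)$ for all $y$. Thus (F1) with $\eta<1/(2m)$ gives $u_m^*\in S_m\cap\partial g(0)$. In particular,
$$\langle u_m^*,c\rangle\ge\tfrac m{m+1}\,p_n\alpha_n\qquad(n\le m,\ c\in C_n).$$
The limit of a weak* convergent subsequence of $(u_m^*)$ has the required properties.

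(ii) Suppose first that $E$ is separable. For $e\in E$ put
$$\alpha(e):=\liminf_k\kappa(w_k;e),\qquad C_e:=\{c\in\Theta\mid\|c-e\|<\alpha(e)/2\}.$$
Distance functions are $1$-Lipschitz, so $\liminf_k\kappa(w_k;C_e)\ge\alpha(e)/2$. Countably many of the convex, relatively open sets $C_e$ cover $E$, and (i) applies.

Now suppose that $E=\bigcup_nE_n$ with $E_n$ weakly closed, and that $E$ lies in a closed WCG subspace $Y$. After intersecting with balls, we may take each $E_n$ bounded. As a closed subspace of $Z$, the space $Y$ is Asplund. Let $R$ be given by Lemma 2.2 for the sets $E_n$ and $V_k:=\{u^*|_Y\mid u^*\in S_k\}$.

The set $R(E)$ is a separable subset of $E$. By the first case, some $u^*\in\Lambda$ is positive on $R(E)$. Choose $u_k^*\in S_k$ converging weak* to $u^*$. By Lemma 2.2(ii), there are $v_k^*\in S_k$ whose restrictions to $Y$ converge weak* to $R^*(u^*|_Y)$. A subsequence of $(v_k^*)$ converges weak* in $Z^*$ to some $z^*\in\Lambda$. Then
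$$\langle z^*,e\rangle=\langle u^*,Re\rangle>0\quad\text{for every }e\in E.\qquad\triangle$$

We now state the main theorem. Minimality of $\bar z$ need not be assumed separately. When $\Xi+\Theta$ is locally closed around $\bar z$, the cone $N(\bar z;A)$ below equals $N(\bar z;\Xi+\Theta)$.

**Theorem 3.2. (Multipliers positive on a prescribed set of directions).** *Let $Z$ be Asplund, $\bar z\in\Xi\subset Z$, $A:=\operatorname{cl}(\Xi+\Theta)$, and $\emptyset\ne E\subset\Theta$. The following are equivalent.*

(a) *There is $z^*\in\Theta^*$ with $-z^*\in N(\bar z;A)$ and $\langle z^*,e\rangle>0$ for all $e\in E$.*

(b) *There are a sequence $z_k\to\bar z$ in $A$ and nonempty convex sets $C_n\subset\Theta$, $n\in\mathbb N$, covering $E$, such that $\liminf_k\delta_A(z_k;C_n)>0$ for every $n$.*

*If $E$ is tame, they are also equivalent to the following condition.*

(c) *There is a sequence $z_k\to\bar z$ in $A$ such that $\liminf_k\delta_A(z_k;e)>0$ for every $e\in E$.*

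*In particular,* (a) *holds whenever $E$ is tame and $(-E)\cap T(\bar z;\Xi+\Theta)=\emptyset$.*

**Proof.** Take $X=\{0\}$ and $G=\{0\}\times A$. Since $A+\Theta\subset A$, we have $A_\rho(0,z)\subset A$ and hence $\kappa((0,z);C)\ge\delta_A(z;C)$. Proposition 3.1 and (3.1) now give (b)⇒(a), and also (c)⇒(a) for tame $E$. The implication (b)⇒(c) is immediate. The last assertion follows from (2.1) with $z_k\equiv\bar z$, since $A$ and $\Xi+\Theta$ have the same contingent cone at $\bar z$.

It remains to prove (a)⇒(b). Take $z_k\to\bar z$ in $A$ and $z_k^*\xrightarrow{w^*}z^*$ with $-z_k^*\in\widehat N(z_k;A)$. Choose $M>0$ with $\|z_k^*\|\le M$ for all $k$. The sets
$$C_n:=\{e\in\Theta\mid\|e\|\le n,\ \langle z_k^*,e\rangle\ge1/n\ \text{ for all }k\ge n\}$$
are convex, increase with $n$, and cover $E$. We discard the empty ones.

Fix $k\ge n$. Choose $t_j\downarrow0$, $e_j\in C_n$ and $v_j\in Z$ such that $z_k+t_jv_j\in A$ and $\|v_j+e_j\|\to\delta_A(z_k;C_n)$. The sequence $(v_j)$ is bounded, so the definition of a Fréchet normal gives $\limsup_j\langle-z_k^*,v_j\rangle\le0$. Passing to the limit in
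$$1/n\le\langle z_k^*,e_j\rangle\le M\|v_j+e_j\|+\langle-z_k^*,v_j\rangle,$$
we obtain $\delta_A(z_k;C_n)\ge1/(nM)$. This proves (b). △

**Corollary 3.3. (Necessary conditions for minimal points of sets).** *Let $\bar z\in\Xi$ and $A:=\operatorname{cl}(\Xi+\Theta)$.*

(i) *If $\Theta$ is separable, there is one $z^*\in\Theta^*$ with $-z^*\in N(\bar z;A)$ that is positive at every $e\in\Theta$ with $-e\notin T(\bar z;\Xi+\Theta)$.*

(ii) *If* (H) *holds and $T(\bar z;\Xi+\Theta)\cap(-\Theta)=\{0\}$, there is $z^*\in\Theta^\#$ with $-z^*\in N(\bar z;A)$.*

*If $\Xi$ is locally closed around $\bar z$, both statements also hold with $N(\bar z;\Xi)$ in place of $N(\bar z;A)$.*

**Proof.** In both cases $E:=\Theta\setminus(-T(\bar z;\Xi+\Theta))$ is tame. If $E$ is empty, take $z^*=0$; otherwise apply Theorem 3.2. For the last assertion, apply Proposition 3.1(ii) to $G=\{0\}\times\Xi$ and $w_k\equiv\bar w$, noting again that $A_\rho(\bar w)\subset A$. △

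**Remark 3.4. (Comparisons with known necessary conditions).**

(1) The contingent cone is contained in the closed conic hull. Hence Theorem 3.2 with $E=\{e\}$ gives (1.3) under (1.2), after rescaling. The further conclusion of [3, Theorem 3.1], that $z^*$ is nonnegative on the cone generated by the ball with center $e$ and radius $\varepsilon$, then holds for $0<\varepsilon<1/\|z^*\|$.

(2) Theorem 3.6 of [3] assumes that $\bar z$ is Pareto minimal and that $\operatorname{cone}(\Xi+\Theta-\bar z)$ is closed. This closed cone then meets $-\Theta$ only at the origin, and so does the contingent cone. Under (H), Corollary 3.3(ii) therefore replaces the family of multipliers in that theorem by the positive multiples of a single one.

(3) For one direction, an exact criterion already follows from the fact that the Clarke tangent cone is the polar of $N(\bar z;A)$ [17, Theorem 3.57]: the vector $-e$ must lie outside that cone. The contribution of Theorem 3.2 is the simultaneous statement, for which the Clarke cone is not sufficient by Remark 3.6.

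**Remark 3.5. (Strictly positive multipliers without a dilating cone).** Corollary 3.3(ii) applies at points for which no convex cone satisfies (1.1). We use a compact space modelled on constructions of Benyamini and Starbird [4] and of Talagrand [19].

Let $\Gamma=\mathbb N^{\mathbb N}$. Call $I\subset\Gamma$ *admissible* if, for some $n$, we have $|I|\le n$ and any two distinct members of $I$ first differ at position $n$. A set is admissible exactly when all its finite subsets are. Hence the admissible sets form a compact subset $K$ of $\{0,1\}^\Gamma$. Every nonempty subset of $K$ has a member that is maximal under inclusion, and this member is relatively isolated. Thus $K$ is scattered, and $Z:=\mathbb R\times C(K)$ is Asplund.

Put $u_\gamma(I):=\mathbf 1_I(\gamma)$. A sequence of distinct functions $u_\gamma$ is bounded and pointwise null, hence weakly null. By the Eberlein–Šmulian and Krein theorems, $B:=\operatorname{cl}\operatorname{conv}\{(1,u_\gamma)\mid\gamma\in\Gamma\}$ is weakly compact. Therefore $\Theta:=\operatorname{cone}B$ satisfies (H). Define
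$$\varphi(s,y):=s-\|y\|+\sup_{\gamma\in\Gamma} y(\{\gamma\}),\qquad\Xi:=\{z\in Z\mid\varphi(-z)\le0\}.$$
Every $(s,y)\in\Theta$ satisfies $y\ge0$, $\|y\|\le s$ and $y(I)=\sum_{\gamma\in I}y(\{\gamma\})$. It follows that $\varphi$ is $\Theta$-nondecreasing on $Z$ and positive on $\Theta\setminus\{0\}$. So $\Xi$ is a closed cone with $\Xi+\Theta=\Xi$ and $\Xi\cap(-\Theta)=\{0\}$, and Corollary 3.3(ii) applies at $\bar z=0$.

Suppose that a convex cone $Q$ satisfies (1.1). Then $\varphi\ge0$ on $Q$, and the sets $\Gamma_m:=\{\gamma\mid(1-1/m,u_\gamma)\in Q\}$ cover $\Gamma$. By Baire's theorem, some $\Gamma_m$ is dense in a basic open subset of $\mathbb N^{\mathbb N}$. It therefore contains an admissible set $I$ with $|I|=n>m$. The average of the points $(1-1/m,u_\gamma)$, $\gamma\in I$, belongs to $Q$. But $\varphi$ takes the value $1/n-1/m<0$ there, a contradiction.

**Remark 3.6. (The contingent cone cannot be replaced by the adjacent or Clarke cone).** Let $Z=\mathbb R^3$ and $\Theta=\mathbb R^3_+$. For small $r=\sqrt{x^2+y^2}>0$, put
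$$L=\ln(1/r),\qquad a=\big(\max\{\sin\ln L,0\}\big)^2,\qquad b=\big(\min\{\sin\ln L,0\}\big)^2,$$
$$h(x,y)=(a+2/L)x+(b+2/L)y,\qquad h(0,0)=0.$$
Take a closed square $U$ centered at the origin, with sides parallel to the axes, on which $L\ge3$. The derivatives in $r$ satisfy $|a'|+|b'|\le1/(rL)$ and $(2/L)'=2/(rL^2)$. Hence
$$\nabla h(x,y)-(a,b)\in[0,4/L]^2\quad\text{on }U\setminus\{0\}.\tag{3.2}$$
Thus $h$ is Lipschitz and nondecreasing in each variable. The set $\Xi:=\{(x,y,s)\in U\times\mathbb R\mid s+h(x,y)\ge0\}$ coincides with $\Xi+\Theta$ near its Pareto minimal point $0$.

Each of the values $(a,b)=(1,0)$ and $(a,b)=(0,1)$ occurs at arbitrarily small radii. Consequently $\limsup_{t\downarrow0}\operatorname{dist}(-te,\Xi)/t>0$ for every $e\in\Theta\setminus\{0\}$. This says that the adjacent cone, and hence the smaller Clarke cone, meets $-\Theta$ only at $0$.

The same radii show that $T(0;\Xi)$ contains the planes $s+x=0$ and $s+y=0$, so $\widehat N(0;\Xi)=\{0\}$. At the other boundary points near $0$, the Fréchet normals are the nonnegative multiples of $-(\nabla h,1)$. Since $ab=0$, (3.2) shows that every element of $N(0;\Xi)$ has a zero among its first two coordinates. There is thus no strictly positive multiplier, although each direction of $\Theta\setminus\{0\}$ is served by $(1,0,1)$ or $(0,1,1)$.

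**Remark 3.7. (Tameness cannot be dropped).** Take $\Xi=\Theta=\ell^2_+(\Gamma)$ with $\Gamma$ uncountable. Then $E=\Theta\setminus\{0\}$ satisfies (1.4) at $0$ and lies in a Hilbert space, but $\Theta^\#=\emptyset$. So it is not enough that $E$ lies in a WCG space.

The WCG requirement cannot be omitted either, even for a closed cone with a bounded base. Let $Y:=\{y\in C[0,\omega_1]\mid y(\omega_1)=0\}$. In the Asplund space $Z=\mathbb R\times Y$, consider the closed convex cones
$$\Theta:=\{(0,y)\mid y\text{ is nonincreasing}\},\qquad\Xi:=\{(s,y)\mid s+y(\xi)-y(\xi+1)\ge0\ \text{ for all }\xi<\omega_1\}.$$
The equation $y(0)=1$ defines a bounded base of $\Theta$, and $\Xi+\Theta=\Xi$. A continuous function with $y(\xi)=y(\xi+1)$ for all $\xi$ is constant, so $\Xi\cap(-\Theta)=\{0\}$.

Put $e_\xi:=(0,\mathbf 1_{[0,\xi]})\in\Theta$. For every finite set $I\subset[0,\omega_1)$ we have $(1,0)-\sum_{\xi\in I}e_\xi\in\Xi$. If $-z^*\in N(0;\Xi)$, it follows that $\sum_{\xi\in I}\langle z^*,e_\xi\rangle\le\langle z^*,(1,0)\rangle$. Hence $z^*$ is positive at only countably many $e_\xi$.

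We do not determine the exact class of Asplund spaces in which the conclusion of Corollary 3.3(ii) holds for all closed cones with a base.

We turn to the constrained problem
$$\text{minimize }F(x)\quad\text{subject to}\quad x\in\Omega,$$
where $F:X\rightrightarrows Z$ and $\Omega\subset X$. Put $\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\}$. The subdifferential of Bao and Mordukhovich [2] is
$$\partial F(\bar x,\bar z)(z^*):=\{x^*\mid(x^*,-z^*)\in N((\bar x,\bar z);\operatorname{epi}F)\}.$$
The coderivative $D^*F(\bar x,\bar z)(z^*)$ is defined in the same way with $\operatorname{gph}F$ in place of $\operatorname{epi}F$.

**Theorem 3.8. (Lagrange rule in set-valued optimization).** *Let $\bar w=(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$, and let $H:=\operatorname{epi}F$. Assume that $H$ and $\Omega$ are locally closed around $\bar w$ and $\bar x$, respectively. Assume also that, for some $\mu>0$ and all $w=(x,z)$ near $\bar w$,*
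$$\operatorname{dist}\big(w,H\cap(\Omega\times Z)\big)\le\mu\big(\operatorname{dist}(w,H)+\operatorname{dist}(x,\Omega)\big);\tag{3.3}$$
*this holds if the mapping with graph $H$ is Lipschitz-like around $\bar w$. Let $E\subset\Theta$ be nonempty and tame, and suppose that for each $e\in E$ there is a neighborhood $U$ of $\bar x$ with*
$$-e\notin T\big(\bar z;F(\Omega\cap U)+\Theta\big).\tag{3.4}$$
*Then there is $z^*\in\Theta^*$ such that*
$$0\in\partial F(\bar x,\bar z)(z^*)+N(\bar x;\Omega)\quad\text{and}\quad\langle z^*,e\rangle>0\ \text{ for all }e\in E.$$
*The same statement holds with $H:=\operatorname{gph}F$ and with $D^*F$ in place of $\partial F$.*

**Proof.** For either choice of $H$, put $G:=H\cap(\Omega\times Z)$. Given $e$ and $U$ as in (3.4), we have $A_\rho(\bar w)\subset F(\Omega\cap U)+\Theta$ for small $\rho$. Hence $\kappa(\bar w;e)>0$. Proposition 3.1(ii) gives $z^*\in\Theta^*$, positive on $E$, with $(0,-z^*)\in N(\bar w;G)$.

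We split this normal by a standard argument. Let $\psi(w):=\operatorname{dist}(w,H)+\operatorname{dist}(x,\Omega)$. The element $(0,-z^*)$ is the weak* limit of a sequence $w_k^*\in\widehat N(w_k;G)$ with $w_k\to\bar w$ in $G$ and $\|w_k^*\|\le M$ for some $M>0$. Since $\psi(w_k)=0$, (F3) and (3.3) give $w_k^*\in M\mu\,\widehat\partial\psi(w_k)$ for large $k$. By (F2) and (F3),
$$(0,-z^*)\in M\mu\,\partial\psi(\bar w)\subset N(\bar w;H)+\big(N(\bar x;\Omega)\times\{0\}\big),$$
which is the asserted inclusion.

Finally, suppose that the mapping with graph $H$ is Lipschitz-like with modulus $\ell$. For $(x',z')\in H$ near $\bar w$ and $u\in\Omega$ near $\bar x$, there is then $z''$ with $(u,z'')\in G$ and $\|z''-z'\|\le\ell\|u-x'\|$. Thus
$$\|(u,z'')-w\|\le(1+\ell)\big(\|(x',z')-w\|+\|u-x\|\big),$$
and taking infima yields (3.3) with $\mu=1+\ell$. △

**Corollary 3.9. (Lagrange rule in vector optimization).** *Let $\Theta$ be closed and satisfy* (H). *Let $f:X\to Z$ be Lipschitz near $\bar x\in\Omega$, and let $\Omega$ be locally closed around $\bar x$. Suppose that, for some neighborhood $U$ of $\bar x$,*
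$$T\big(f(\bar x);f(\Omega\cap U)+\Theta\big)\cap(-\Theta)=\{0\}.\tag{3.5}$$
*Then $0\in\partial f(\bar x)(z^*)+N(\bar x;\Omega)$ for some $z^*\in\Theta^\#$. If $f$ is strictly Lipschitzian at $\bar x$ in the sense of* [17], *then also*
$$0\in\partial\langle z^*,f\rangle(\bar x)+N(\bar x;\Omega)\quad\text{for some }z^*\in\Theta^\#.$$

**Proof.** Both $\operatorname{epi}f$ and $\operatorname{gph}f$ are locally closed graphs of Lipschitz-like mappings. Apply Theorem 3.8 to each of them with $E=\Theta\setminus\{0\}$. For strictly Lipschitzian $f$, use $D^*f(\bar x)(z^*)=\partial\langle z^*,f\rangle(\bar x)$ [17, Theorem 3.28]. △

As in Remark 3.4(2), the hypotheses of [3, Theorems 3.8 and 3.10] imply (3.4) for all $e\in\Theta\setminus\{0\}$, with $U=X$. For closed cones satisfying (H), the multipliers in those theorems can therefore be taken strictly positive and, up to normalization, independent of $e$.

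## 4 Applications

### 4.1 Application in mathematical finance

Let $(W,\Sigma,P)$ be any probability space, let $Z=L^p(P)$ with $1<p<\infty$, and let $\Theta=L^p_+$. The space $Z$ may be nonseparable. It is reflexive and the expectation is strictly positive on $\Theta$, so (H) holds.

With $e\equiv1$, condition (1.3) produces the density of a probability measure that is absolutely continuous with respect to $P$; cf. [3, Corollary 4.1]. Such a measure may ignore events of positive probability. Our results give an equivalent measure.

**Corollary 4.1. (A nonconvex Kreps–Yan theorem).** *Let $1<p<\infty$ and $1/p+1/q=1$. Let $V\subset L^p(P)$ be a closed set of attainable payoffs with $0\in V$ and $V-L^p_+\subset V$. If $T(0;V)\cap L^p_+=\{0\}$, then there is a probability measure $\widetilde P$ equivalent to $P$ with*
$$\frac{d\widetilde P}{dP}\in N(0;V)\subset L^q(P).$$

**Proof.** Corollary 3.3(ii), applied to $\Xi=-V$, gives $z^*\in\Theta^\#\cap N(0;V)$. Testing on indicator functions shows that $z^*>0$ almost surely. Divide $z^*$ by its expectation. △

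For a convex cone $V$, the hypothesis reads $V\cap L^p_+=\{0\}$, and the conclusion says that $\mathbb E_{\widetilde P}[v]\le0$ for all $v\in V$. This is the classical theorem for these exponents.

Similarly, let $f(x)\in L^p$ be the loss of a strategy $x$ in a closed set $\Omega\subset X$. If $f$ is strictly Lipschitzian at $\bar x\in\Omega$ and (3.5) holds, Corollary 3.9 gives an equivalent probability measure $\widetilde P$ with
$$0\in\partial\big(\mathbb E_{\widetilde P}[f(\cdot)]\big)(\bar x)+N(\bar x;\Omega).$$

### 4.2 Application in approximation theory

Theorem 4.4 of [3] concerns Pareto minimizers $\bar x$, over a closed set $\Omega$, of
$$f(x)=f_0(x)+\sum_{i=1}^n\alpha_i\,|||A_ix-a^i|||.$$
Here $|||\cdot|||$ is a $\Theta$-valued norm, the $A_i$ are bounded linear operators, $\alpha_i\ge0$, and $f$ is Lipschitz near $\bar x$. The spaces there are reflexive and $\Theta$ has a weakly compact base, so (H) is no additional restriction.

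The explicit conditions of that theorem are derived from the inclusion $0\in\partial f(\bar x)(z^*)+N(\bar x;\Omega)$, with $z^*$ depending on a chosen direction. Corollary 3.9 supplies this inclusion with a single $z^*\in\Theta^\#$. It also replaces the closedness of $\operatorname{cone}(f(\Omega)+\Theta-f(\bar x))$ by the local condition (3.5).

## References

[1] T. Q. Bao and B. S. Mordukhovich, Necessary conditions for super minimizers in constrained multiobjective optimization, *J. Global Optim.* **43** (2009), 533–552.

[2] T. Q. Bao and B. S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Math. Program.* **122** (2010), 301–347.

[3] T. Q. Bao and Chr. Tammer, *Lagrange necessary conditions for Pareto minimizers in Asplund spaces and applications*, Report No. 02 (2011), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg.

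[4] Y. Benyamini and T. Starbird, Embedding weakly compact sets into Hilbert space, *Israel J. Math.* **23** (1976), 137–141.

[5] J. M. Borwein, Proper efficient points for maximizations with respect to cones, *SIAM J. Control Optim.* **15** (1977), 57–63.

[6] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* **344** (1994), 307–324.

[7] M. Cúth and M. Fabian, Rich families and projectional skeletons in Asplund WCG spaces, *J. Math. Anal. Appl.* **448** (2017), 1618–1632.

[8] M. Durea and J. Dutta, Lagrange multipliers for Pareto minima in general Banach spaces, *Pac. J. Optim.* **4** (2008), 447–463.

[9] M. Fabian, *Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces*, Wiley, New York, 1997.

[10] F. García-Castaño and M. Á. Melguizo-Padial, Directionally fine families of cones: construction principles, approximation, and separation, arXiv:2609.15337.

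[11] F. García-Castaño, M. Á. Melguizo-Padial and G. Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, arXiv:2401.07352.

[12] Chr. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* **67** (1990), 297–320.

[13] T. X. D. Ha, Optimality conditions for several types of efficient solutions of set-valued optimization problems, in: *Nonlinear Analysis and Variational Problems*, Springer, New York, 2010, 305–324.

[14] P. Hájek, V. Montesinos, J. Vanderwerff and V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.

[15] E. Jouini, C. Napp and W. Schachermayer, Arbitrage and state price deflators in a general intertemporal framework, *J. Math. Econom.* **41** (2005), 722–734.

[16] D. M. Kreps, Arbitrage and equilibrium in economies with infinitely many commodities, *J. Math. Econom.* **8** (1981), 15–35.

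[17] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[18] D. B. Rokhlin, The Kreps–Yan theorem for $L^\infty$, arXiv:math/0412551.

[19] M. Talagrand, Espaces de Banach faiblement $\mathcal K$-analytiques, *Ann. of Math.* **110** (1979), 407–438.

[20] J. A. Yan, Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$, in: *Séminaire de Probabilités XIV*, Lecture Notes in Math. **784**, Springer, Berlin, 1980, 220–222.

[21] X. Y. Zheng and K. F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces, *SIAM J. Optim.* **17** (2006), 1154–1175.
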